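# Exact Confidence Limits for Local Association in two-way Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pointwise odds ratio describes how the association between two binary variables changes with a covariate. It is estimated from kernel-weighted counts, which are often very small, yet its confidence intervals rest on large-sample arguments. In this work, we amend the Bayesian bootstrap with one pseudo-observation in each of two opposite cells. We prove that the resulting limits cover the smoothed odds ratio for every sample size, confidence level, kernel, bandwidth and distribution. The key is a nonlinear two-sample extension of Gaffke's inequality. Under a Lipschitz condition, a modified version covers the pointwise odds ratio itself, conditionally on any design. With a data-driven bandwidth, each limit stays exact and attains the sharp asymptotic minimax constant. Finally, we show that the amendment cannot be reduced, and that the same construction fails for the relative risk and the risk difference.

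## 1 Introduction

Let $R$ and $S$ be the row and column variables of a $2\times2$ table, recorded along with a covariate $X$. Writing $p_{ij}(x)=P(R=i,S=j\mid X=x)$, the pointwise odds ratio is
$$OR(x)=\frac{p_{11}(x)p_{22}(x)}{p_{12}(x)p_{21}(x)}.$$
Hui and Geenens (2012) estimated it by kernel regression, with an amendment in the spirit of Haldane (1955), and proposed delta method and bootstrap intervals. Their application shows why an asymptotic justification may not suffice. Only two of their 200 intensive care patients died after an elective admission, so one cell holds at most two observations whatever the bandwidth. Moreover, for fixed $n$ the amended delta method interval has bounded endpoints, and so has zero coverage when the association is strong enough. Agresti (1999) noted the same defect for ordinary tables.

Many exact methods exist for unweighted tables (see Fay and Hunsberger, 2021). The construction closest to ours is the melded interval of Fay, Proschan and Brittain (2015), who combined two Clopper–Pearson distributions and conjectured that coverage is guaranteed. These methods need binomial counts. A kernel-weighted count is not binomial, and its law involves the whole unknown distribution of $X$ within each cell.

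For weighted data, Fay and Feuer (1997) proposed adding the largest weight when bounding a sum of Poisson counts. Gaffke (2005) conjectured that the Bayesian bootstrap of Rubin (1981), with one extreme pseudo-observation, gives an exact test for a mean. This was proved by Vlassis and Thomas (2026), and Ming et al. (2026) established the efficiency of the resulting interval. Their theorem concerns a linear hypothesis, and it handles the weighted odds in a single row. Fixing the odds ratio, however, is a nonlinear constraint which leaves both odds unknown.

In this paper, we prove exact coverage for the odds ratio with arbitrary weights. Unequal weights are the heart of the problem. Indeed, they make the corresponding statement false for other common measures of association. We then use the result to obtain limits for $OR(x)$ which are both exact and asymptotically minimax, together with a rule for the bandwidth. All proofs are in Appendix A.

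## 2 The smoothed odds ratio

Let $Z_k^{ij}$ indicate that observation $k$ falls in cell $(i,j)$. For a kernel with $0\le K\le K(0)$ and a bandwidth $h$, put
$$w_k=K\{(x-X_k)/h\}/K(0),\qquad N_{ij}=\sum_{k=1}^n w_kZ_k^{ij}.$$
The plug-in estimator is $\widehat{OR}^h(x)=N_{11}N_{22}/(N_{12}N_{21})$. We begin with the following assumption only.

**Assumption 2.1.** The pairs $(w_k,Z_k)$ are i.i.d., with $0\le w_k\le1$ and $\mu_{ij}=\mathbb E(w_kZ_k^{ij})>0$ for all four cells.

The population counterpart of the estimator is the smoothed odds ratio
$$OR^h(x)=\frac{\mu_{11}\mu_{22}}{\mu_{12}\mu_{21}}.$$
Neither smoothness nor a density is assumed, and $X$ may have any dimension. Assumption 2.1 also covers known, bounded inverse-probability weights, after rescaling.

## 3 An amended bootstrap

### 3.1 Motivation

A deterministic amendment keeps an estimate finite, but it does not express our uncertainty about an empty cell. We therefore make the amendment random, and place it only in the cells that push a limit outwards.

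Let $E_1,\dots,E_n,E_1',E_2'$ be independent standard exponential variables, and let $P^*$ denote probability given the data. With $G_{ij}=\sum_k w_kZ_k^{ij}E_k$, define
$$OR^+=\frac{(G_{11}+E_1')(G_{22}+E_2')}{G_{12}G_{21}},\qquad OR^-=\frac{G_{11}G_{22}}{(G_{12}+E_1')(G_{21}+E_2')},\tag{1}$$
where division by zero gives $+\infty$. The upper limit $u^*(x)$ is the $(1-\alpha)$ quantile of $\log OR^+$ under $P^*$. The lower limit $l^*(x)$ is the $\alpha$ quantile of $\log OR^-$. For a uniform kernel, these reduce to the melded limits for the observations inside the window.

### 3.2 Coverage

**Theorem 3.1.** *Under Assumption 2.1, for every $n$ and every $\alpha\in(0,1)$,*
$$P\{u^*(x)<\log OR^h(x)\}\le\alpha,\qquad P\{l^*(x)>\log OR^h(x)\}\le\alpha .$$

This follows from our main inequality, which does not need identical distributions.

**Theorem 3.2.** *Let $Y_1,\dots,Y_n$ be independent, with $Y_k\le1$ and $\mathbb EY_k\ge0$. Split the indices into two fixed groups $\mathcal N_1$ and $\mathcal N_2$, and put*
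$$Q_i=\frac{E_i'+\sum_{k\in\mathcal N_i}\max(Y_k,0)E_k}{\sum_{k\in\mathcal N_i}\max(-Y_k,0)E_k},\qquad i=1,2.$$
*Then $P\{P^*(Q_1Q_2\ge1)\le\alpha\}\le\alpha$ for every $\alpha\in(0,1)$.*

The theorem of Vlassis and Thomas (2026) is the corresponding statement for $P^*(Q_1\ge1)$.

### 3.3 Choosing the amendment

The pseudo-observations cannot be given a smaller weight.

**Proposition 3.3.** *Fix $\alpha\in(0,1)$. The supremum of either error probability in Theorem 3.1, over all $n$ and all distributions, equals $\alpha$. If $E_1',E_2'$ are multiplied by some $c\in(0,1)$ in (1), the supremum exceeds $\alpha$.*

On the other hand, the guarantee costs nothing to first order. Let $z_p$ be the $p$ quantile of the standard normal distribution function $\Phi$.

**Proposition 3.4.** *Let $X$ be real with density $f$, and let $f$ and the $p_{ij}$ be continuous and positive at $x$. Let $K$ be a compactly supported density, with $\nu_0=\int K^2$. If $h\to0$ and $nh\to\infty$, then $u^*(x)$ and $l^*(x)$ equal*
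$$\log\widehat{OR}^h(x)\pm\{z_{1-\alpha}+o_P(1)\}\sqrt{\frac{\nu_0}{nhf(x)}\sum_{i,j}\frac1{p_{ij}(x)}}.$$

## 4 Confidence intervals for $\log OR(x)$

### 4.1 Accounting for the smoothing bias

Precise inference on $OR(x)$ itself requires some regularity (compare Barber, 2020). Let $\eta_i=\log(p_{i1}/p_{i2})$, so that $\log OR=\eta_1-\eta_2$.

**Assumption 4.1.** Given the design $\{(X_k,R_k)\}_{k=1}^n$, the $S_k$ are independent, and $S_k=1$ has log odds $\eta_{R_k}(X_k)$. Also, $|\eta_{R_k}(X_k)-\eta_{R_k}(x)|\le\delta_k$ for known finite $\delta_k$.

A Lipschitz condition gives $\delta_k=L|X_k-x|$. In each ratio of (1), we now replace $w_k$ by $w_ke^{-\delta_k}$ in the two cells which receive no pseudo-observation. Denote the resulting limits by $u^*_\delta(x)$ and $l^*_\delta(x)$.

**Theorem 4.1.** *Let Assumption 4.1 hold, and let the weights $w_k\in[0,1]$ be any functions of the design. For every $n$ and $\alpha\in(0,1)$, conditionally on the design,*
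$$P\{u^*_\delta(x)<\log OR(x)\}\le\alpha,\qquad P\{l^*_\delta(x)>\log OR(x)\}\le\alpha .$$
*The weights may also depend on the responses in a subsample, provided that this subsample is determined by the design and receives zero weight.*

### 4.2 Choosing $h$

Let the observations be i.i.d. with $X$ real. Fix the law of $(X,R)$, and suppose that $f_i(u)=f(u)P(R=i\mid X=u)$ is continuous and positive at $x$. Fix $L>0$ and $q_1^0,q_2^0\in(0,1)$, with log odds $\eta_1^0,\eta_2^0$. Let $\mathcal P_n$ consist of the distributions for which both $\eta_i$ are $L$-Lipschitz and $|\eta_i(x)-\eta_i^0|\le1/\log n$.

As in Armstrong and Kolesár (2018), we judge an upper limit $u$ by its excess length. For $\beta\in(\alpha,1)$, let $e_n(u)$ be the supremum over $\mathcal P_n$ of the $\beta$ quantile of $u-\log OR(x)$. Define
$$I_i=f_i(x)q_i^0(1-q_i^0),\qquad \Sigma=I_1^{-1/2}+I_2^{-1/2},\qquad d=z_{1-\alpha}+z_\beta,$$
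$$h_i=I_i^{-1/2}\left(\frac{3d^2}{8L^2\Sigma n}\right)^{1/3}.\tag{2}$$

To estimate $h_i$, let $g=n^{-1/4}$, and let $m_{ij}$ count the observations of cell $(i,j)$ with $g<|X_k-x|\le2g$. Put
$$\widehat I_i=\frac1{2ng}\left(\frac1{m_{i1}+1}+\frac1{m_{i2}+1}\right)^{-1}.$$
Let $\widehat h_i$ be the smaller of $g$ and the value of (2) at $(\widehat I_1,\widehat I_2)$. We use the triangular weights $w_k=(1-|X_k-x|/\widehat h_{R_k})_+$, with $\delta_k=L|X_k-x|$.

**Theorem 4.2.** *With these choices, $u^*_\delta(x)$ has coverage at least $1-\alpha$ for every $n$ and all $L$-Lipschitz $\eta_1,\eta_2$. Moreover,*
$$n^{1/3}e_n(u^*_\delta)\to\omega:=(3Ld^2\Sigma^2)^{1/3}.$$
*Any sequence of upper limits $u_n$ whose coverage is at least $1-\alpha-o(1)$, uniformly over $\mathcal P_n$, satisfies $\liminf n^{1/3}e_n(u_n)\ge\omega$. The same holds for lower limits.*

Thus even a limit which is only asymptotically valid cannot improve on the constant. Note that (2) gives one bandwidth to each row of the table.

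## 5 Other measures of association

Hui and Geenens (2012) also asked for intervals for measures such as the relative risk. Let $q_i=\mu_{i1}/(\mu_{i1}+\mu_{i2})$. For a measure $\Delta(q_1,q_2)$, the analog of $u^*(x)$ is the $(1-\alpha)$ quantile $u^*_\Delta$ of $\Delta(q_1^*,q_2^*)$, where
$$q_1^*=\frac{G_{11}+E_1'}{G_{11}+E_1'+G_{12}},\qquad q_2^*=\frac{G_{21}}{G_{21}+G_{22}+E_2'}.$$

**Proposition 5.1.** *Let $\Delta$ be continuously differentiable near $(1,1/2)$, with $\partial_1\Delta>0>\partial_2\Delta$ there. For every $\alpha\in(0,1)$, there are an $n$ and a distribution satisfying Assumption 2.1 such that $P\{u^*_\Delta<\Delta(q_1,q_2)\}>\alpha$.*

This applies to both $q_1/q_2$ and $q_1-q_2$. Theorem 3.1 therefore does not follow from any general rule for combining two exact one-sample procedures.

## 6 Concluding remarks

In this paper, we showed that a random version of Haldane's amendment makes kernel inference on the odds ratio exact, with no first-order loss of efficiency. The results apply to each odds ratio of an $r\times s$ table, by giving zero weight to the remaining cells.

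Some issues are left open. The limits for $OR(x)$ need a known bound on the variation of both row log odds, and their optimality is one-sided. We have not extended Theorem 3.2 to three or more factors, which would give efficient exact limits for a ratio of odds ratios in two windows. It would also be of interest to find an amendment which repairs the relative risk.

## A Proofs

We first reduce each group to a totally ordered sample space. The rejection region then becomes a staircase in the plane, and we bound its probability one step at a time.

Throughout, monotonicity is meant in the weak sense, and distinct symbols $E$ are independent standard exponentials. We use three elementary facts.

* **Exponential identity.** If $V$ has a density, is independent of $E$, and $c\ne0$, then
$$P(V+cE\ge0)-P(V\ge0)=c\,p_{V+cE}(0),\tag{3}$$
where $p$ denotes the continuous density. Both sides equal $\mathbb E(e^{V/c};V<0)$ if $c>0$, and $-\mathbb E(e^{V/c};V\ge0)$ if $c<0$.
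* **Likelihood ratios.** Linear combinations of independent exponentials have log-concave densities. For such a $V$, the ratio $p_{V+cE}(z)/p_V(z)=\mathbb E\,p_V(z-cE)/p_V(z)$ is increasing if $c>0$ and decreasing if $c<0$.
* **Chebyshev's inequality.** Two increasing functions of a real random variable have nonnegative covariance. This gives the usual *composition rule*. Let $k(t',z)/k(t,z)$ increase in $z$ whenever $t'>t$, and let $\psi_2/\psi_1$ be monotone, all functions being positive. Then $\int k\psi_2\,dz/\int k\psi_1\,dz$ is monotone in $t$ in the same direction. The direction is reversed if the kernel ratio decreases.

### A.1 Weighted sums of exponentials

For a nonempty list $\mathcal B=(b_1,\dots,b_m)$ of positive numbers, let $G(\mathcal B)=\sum b_kE_k$, with density $g_{\mathcal B}$. We write $g_{\mathcal B,c}$ when $c>0$ is appended to the list.

**Lemma A.1.** *(i) $g_{\mathcal B,c}/g_{\mathcal B}$ is increasing. (ii) $\log g_{\mathcal B}(e^t)$ is concave in $t$. (iii) If all $b_k\le1$, then $g_{\mathcal B,1}(z)/\{zg_{\mathcal B}(z)\}$ is increasing.*

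**Proof.** Part (i) is the second fact above. For (ii), $g_{\mathcal B}(z)$ is proportional to $z^{m-1}$ times the integral of $\exp(-z\sum y_k/b_k)$ over the unit simplex. Hence
$$zg_{\mathcal B}'(z)/g_{\mathcal B}(z)=m-1-\mathbb E\Big(\sum E_k\,\Big|\,G(\mathcal B)=z\Big).$$
Efron (1965) proved that, for independent variables with log-concave densities, the conditional mean of a coordinatewise increasing function given their sum is increasing in that sum. The right side is therefore decreasing, which is (ii).

For (iii) and $\lambda<1$, the function $e^{\lambda z}g_{\mathcal B}(z)$ is proportional to the density for the list $b_k/(1-\lambda b_k)$. Letting $\lambda\uparrow1$ in (ii) shows that $\psi(z)=e^zg_{\mathcal B}(z)$ has $\log\psi(e^t)$ concave. Thus $\psi(sz)/\psi(z)$ increases in $z$ for $0<s<1$, and so does
$$\frac{g_{\mathcal B,1}(z)}{zg_{\mathcal B}(z)}=\int_0^1\frac{\psi(sz)}{\psi(z)}\,ds.\qquad\square$$

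### A.2 Reduction to ordered samples

Let $Y_1,\dots,Y_m$ be independent with mean zero and $Y_k\in\{-a_k,b_k\}$, where $a_k,b_k>0$. Given an ordering of the variables, relabel them in that order and set
$$W_i=\sum_{k\le i}b_kE_k-\sum_{k>i}a_k\widetilde E_k\quad(0\le i\le m),\qquad M_i=W_i+b_{i+1}E_{i+1}\quad(0\le i<m).$$
Note that $M_{i-1}=W_i-a_i\widetilde E_i$. Let $F_i=P(M_i\ge0)$, with $F_{-1}=0$ and $F_m=1$. The *ordered law* gives probability $F_i-F_{i-1}$ to *state* $i$, in which exactly the first $i$ variables are positive.

The use of two-point variables, inserted one at a time into a chain, is due to Vlassis and Thomas (2026). We need an exact representation which leaves the pseudo-observation unused, so that it is available in Section A.4.

**Lemma A.2.** *The law of $(Y_1,\dots,Y_m)$ is a mixture of ordered laws.*

**Proof.** For $m=1$, we have $F_0=b_1/(a_1+b_1)=P(Y_1<0)$. By induction, it suffices to represent the product of one ordered law and a new variable $Y\in\{-a,b\}$. Here $q:=P(Y>0)=a/(a+b)$. Define
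$$F_i^+=P(M_i+bE\ge0),\qquad F_i^-=P(M_i-a\widetilde E\ge0),$$
$$C_i=P(W_i+bE-a\widetilde E\ge0),\qquad C_i^-=P(W_i-a\widetilde E\ge0),$$
with $F_m^+=1$. If $Y$ is inserted after the first $J$ variables, the new ordered law has cumulative probabilities
$$F_0^-,\dots,F_{J-1}^-,\ C_J,\ F_J^+,\dots,F_m^+.$$
Choose $J\in\{0,\dots,m\}$ at random, with
$$P(J\le i)=\vartheta_i:=\frac{F_i-F_i^-}{F_i^+-F_i^-}\quad(0\le i<m),\qquad\vartheta_{-1}=0,\quad\vartheta_m=1.$$
This is a distribution function. Indeed,
$$\frac{\vartheta_i}{1-\vartheta_i}=\frac{\mathbb E(e^{-M_i/a};M_i\ge0)}{\mathbb E(e^{M_i/b};M_i<0)}$$
increases with $i$, because $p_{M_i}/p_{W_i}$ and $p_{W_i}/p_{M_{i-1}}$ are increasing for $1\le i<m$.

Under the mixture, the old variables are in a state at most $i<m$ with probability $\vartheta_iF_i^++(1-\vartheta_i)F_i^-=F_i$, as required. They are in state $i$ with $Y>0$ with probability
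$$\vartheta_i(F_i^+-C_i)-\vartheta_{i-1}(F_{i-1}^+-C_i),$$
the second term being absent if $i=0$. This equals the required $q(F_i-F_{i-1})$ once we show that
$$\vartheta_l(F_l^+-C_i)=q(F_l-C_i^-),\qquad l\in\{i-1,i\}.\tag{4}$$

Suppose $0\le l<m$. Then $M_l$ is $W_i$ plus $c$ times an independent exponential, where $c=b_{i+1}$ or $c=-a_i$. Let $\pi$ and $\pi^-$ be the densities at zero of $M_l+bE-a\widetilde E$ and $M_l-a\widetilde E$. Removing one exponential at a time by (3) gives
$$F_l^+-F_l^-=(a+b)\pi,\qquad F_l^+-C_i=(a+c)\pi,$$
$$F_l-F_l^-=a\pi^-,\qquad F_l-C_i^-=(a+c)\pi^-.$$
So $\vartheta_l=q\pi^-/\pi$, and (4) follows. For $l=-1$, both sides of (4) vanish since $W_0<0$. For $l=m$, both equal $q\,\mathbb Ee^{-W_m/a}$ since $W_m>0$. $\square$

### A.3 One ordered sample

Fix an ordering, and suppose that all $b_k\le1$. Put $\mathcal B_i=(b_1,\dots,b_i)$ and $\mathcal A_i=(a_{i+1},\dots,a_m)$. With independent sums, and empty sums equal to zero, define
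$$F_i(t)=P\{G(\mathcal B_{i+1})\ge e^tG(\mathcal A_i)\}\qquad(0\le i<m),$$
$$\bar F_i(t)=P\{E+G(\mathcal B_i)\ge e^tG(\mathcal A_i)\}\qquad(0\le i\le m).$$
Both increase with $i$. The value $F_i(0)$ is the probability of a state at most $i$, while $\bar F_i$ is the survival function of $\log Q$ in state $i$.

For $0\le i<m$, let $u_i=-F_i'$, and let $\gamma_i(t)$ be the density at zero of $E+G(\mathcal B_{i+1})-e^tG(\mathcal A_i)$. Explicitly,
$$u_i(t)=\int_0^\infty e^ty\,g_{\mathcal B_{i+1}}(e^ty)g_{\mathcal A_i}(y)\,dy,\qquad\gamma_i(t)=\int_0^\infty g_{\mathcal B_{i+1},1}(e^ty)g_{\mathcal A_i}(y)\,dy.$$

**Lemma A.3.** *For $0\le i<m$,*
$$\bar F_i-F_i=(1-b_{i+1})\gamma_i,\qquad\bar F_{i+1}-F_i=(1+a_{i+1}e^t)\gamma_i.\tag{5}$$
*Moreover, $u_i/\gamma_i$ is decreasing, and $\gamma_i/\gamma_{i-1}$ is increasing for $1\le i<m$.*

**Proof.** Let $D=P\{E+G(\mathcal B_{i+1})\ge e^tG(\mathcal A_i)\}$. By (3),
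$$F_i=D-\gamma_i,\qquad\bar F_i=D-b_{i+1}\gamma_i,\qquad\bar F_{i+1}=D+a_{i+1}e^t\gamma_i,$$
which gives (5).

Substitute $z=e^ty$ in both integrals. They then share the kernel $e^{-t}g_{\mathcal A_i}(ze^{-t})$, whose ratios increase in $z$ by Lemma A.1(ii). The composition rule and Lemma A.1(iii) show that $u_i/\gamma_i$ decreases.

We pass from $\gamma_{i-1}$ to $\gamma_i$ in two steps. Appending $b_{i+1}$ multiplies $\gamma_{i-1}$ by an increasing function, by the same argument and Lemma A.1(i). To remove $a_i$, integrate in $y$ instead. The kernel $g_{\mathcal B_{i+1},1}(e^ty)$ has decreasing ratios, and $g_{\mathcal A_i}/g_{\mathcal A_{i-1}}$ is decreasing. So this step also multiplies by an increasing function. $\square$

In particular, (5) gives $F_i\le\bar F_i$ and $0<\gamma_i(t)\le(1+a_{i+1}e^t)^{-1}$. This bound makes all the integrals below finite.

### A.4 Two ordered samples

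Take a second, independent ordered sample of size $m'$. Write $H_j,\bar H_j,v_j,\zeta_j$ for its versions of $F_i,\bar F_i,u_i,\gamma_i$. **In every product below, functions of the first sample are evaluated at $t$, and those of the second at $-t$.** Integrals are in $t$, over the real line unless stated otherwise.

Let $\bar T_{ij}$ be the value of $P^*(Q_1Q_2\ge1)$ in states $(i,j)$. For $i<m$ and $j<m'$, put
$$T_{ij}=\int F_iv_j=\int u_iH_j,\qquad\Psi_{ij}=\frac{\int\chi\gamma_i\zeta_j}{\int\gamma_i\zeta_j},\qquad\chi(t)=\mathbf 1\{t>0\}.$$
Since $\bar H_j\ge H_j$,
$$\bar T_{ij}-T_{ij}\ge\int(\bar F_i-F_i)v_j\ge0.\tag{6}$$
By Lemma A.3, $\Psi_{ij}$ increases in $i$ and decreases in $j$. The next lemma shows that the gap (6), created by the pseudo-observations, pays for the nonlinearity.

**Lemma A.4.** *For $i\ge1$ and for $j\ge1$ respectively,*
$$\int(\chi-\Psi_{i-1,j})(F_i-F_{i-1})v_j+(\Psi_{ij}-\Psi_{i-1,j})(\bar T_{ij}-T_{ij})\ge0,\tag{7}$$
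$$\int(\Psi_{i,j-1}-\chi)\,u_i(H_j-H_{j-1})+(\Psi_{i,j-1}-\Psi_{ij})(\bar T_{ij}-T_{ij})\ge0.\tag{8}$$

**Proof.** Exchanging the samples replaces $t$ by $-t$ and $\Psi$ by $1-\Psi$, so it suffices to prove (7). Let $\langle\cdot\rangle$ denote the mean under the density proportional to $\gamma_{i-1}\zeta_j$. Put
$$\xi=\chi-\Psi_{i-1,j},\qquad\varphi=\frac{v_j}{\zeta_j},\qquad s=1+a_ie^t,\qquad\varrho=(1-b_{i+1})\frac{\gamma_i}{\gamma_{i-1}}.$$
All four functions increase in $t$, the last three are nonnegative, and $\langle\xi\rangle=0$. By (5), $F_i-F_{i-1}=(s-\varrho)\gamma_{i-1}$, so $s\ge\varrho$.

Divide (7) by $\int\gamma_{i-1}\zeta_j$. The first term becomes $\langle(s-\varrho)\varphi\xi\rangle$. By (6) and Chebyshev's inequality, the second is at least
$$(\Psi_{ij}-\Psi_{i-1,j})\langle\varrho\varphi\rangle\ge(\Psi_{ij}-\Psi_{i-1,j})\langle\varrho\rangle\langle\varphi\rangle=\langle\varrho\xi\rangle\langle\varphi\rangle.\tag{9}$$

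Let $r=(s(0)-\varrho)_+$, which is bounded and decreasing. For $t>0$ we have $s-\varrho\ge r$ and $\xi\ge0$. For $t\le0$ both inequalities are reversed. Hence
$$\langle(s-\varrho)\varphi\xi\rangle\ge\langle r\varphi\xi\rangle.\tag{10}$$

Now let $A$ be a left half-line or the whole line. Chebyshev's inequality, conditionally on $A$, gives
$$\big\langle(\varphi-\langle\varphi\rangle)\xi\mid A\big\rangle\ge\big\langle\varphi-\langle\varphi\rangle\mid A\big\rangle\,\langle\xi\mid A\rangle\ge0,$$
because both factors are nonpositive. Since $r=\int_0^\infty\mathbf 1\{r>y\}\,dy$ is a positive mixture of indicators of such sets,
$$\langle r\varphi\xi\rangle\ge\langle\varphi\rangle\langle r\xi\rangle.\tag{11}$$

By (9)–(11), the normalized left side of (7) is at least $\langle\varphi\rangle\langle(r+\varrho)\xi\rangle$. This is nonnegative, as $r+\varrho=\max\{s(0),\varrho\}$ is increasing. $\square$

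**Proof of Theorem 3.2.** The statistic $P^*(Q_1Q_2\ge1)$ increases in each $Y_k$. Replacing $Y_k$ by $Y_k-\mathbb EY_k$, we may assume zero means.

A mean-zero law on $(-\infty,1]$ is a mixture of the point mass at zero and of mean-zero laws on pairs $\{-a,b\}$ with $a>0$ and $0<b\le1$. Condition on the components and discard the zeros. If a group is then empty, the statistic equals one. Otherwise, by Lemma A.2, we may suppose that the groups follow two independent ordered laws.

Let $\mathcal R=\{(i,j):\bar T_{ij}\le\alpha\}$, which we may assume nonempty. It contains no point with $i=m$ or $j=m'$, since $\bar T_{ij}=1$ there. By monotonicity,
$$\mathcal R=\{(i,j):0\le i\le i_*,\ 0\le j\le j(i)\}$$
for some decreasing $j(\cdot)$. With $F_{-1}=0$, define
$$\phi(t)=\sum_{i=0}^{i_*}(F_i-F_{i-1})H_{j(i)}.$$
Then $P(\mathcal R)=\phi(0)$ and $\phi(-\infty)=0$.

Follow the boundary of $\mathcal R$ from $y_0=(0,j(0))$ to $y_N=(i_*,0)$. In column $i<i_*$, the path descends to height $j(i+1)$ and then moves right. In the last column it descends to zero. All its points $y_l$ lie in $\mathcal R$. Attach to step $l$ the function
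$$e_l=\begin{cases}(F_i-F_{i-1})v_j&\text{for a step }(i-1,j)\to(i,j),\\-u_i(H_j-H_{j-1})&\text{for a step }(i,j)\to(i,j-1).\end{cases}$$
Writing $T_l$ and $\Psi_l$ for the values at $y_l$, we have $\int e_l=T_l-T_{l-1}$ and $\Psi_l\ge\Psi_{l-1}$. Differentiation and summation by parts give
$$\phi'=F_0v_{j(0)}+\sum_{l=1}^Ne_l-u_{i_*}H_0.\tag{12}$$

For a horizontal step, (7) and $\bar T\le\alpha$ imply
$$\int_{-\infty}^0e_l\le(1-\Psi_{l-1})(T_l-T_{l-1})+(\Psi_l-\Psi_{l-1})(\alpha-T_l).$$
For a vertical step, (8) implies
$$\int_{-\infty}^0e_l\le(1-\Psi_l)(T_l-T_{l-1})+(\Psi_l-\Psi_{l-1})(\alpha-T_{l-1}).$$
Both right sides equal
$$(1-\Psi_l)T_l-(1-\Psi_{l-1})T_{l-1}+\alpha(\Psi_l-\Psi_{l-1}).$$

Integrate (12) over $t<0$. The first term contributes at most $T_0$, the last is nonpositive, and the bounds for the steps telescope. Therefore
$$P(\mathcal R)\le\Psi_0T_0+(1-\Psi_N)T_N+\alpha(\Psi_N-\Psi_0)\le\alpha,$$
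since $T\le\bar T\le\alpha$ on $\mathcal R$. $\square$

### A.5 Validity of the confidence limits

Exchanging the columns turns lower limits into upper limits, so we treat only the latter.

**Proof of Theorem 3.1.** Condition on $R_1,\dots,R_n$ and group the observations by row. Let $\rho_1=\mu_{11}/\mu_{12}$ and $\rho_2=\mu_{22}/\mu_{21}$. Put
$$Y_k=w_k(Z_k^{11}-\rho_1Z_k^{12})\ \text{ in row 1},\qquad Y_k=w_k(Z_k^{22}-\rho_2Z_k^{21})\ \text{ in row 2}.$$
These variables are independent, at most one, and have mean zero. Also $Q_1Q_2=OR^+/OR^h(x)$. If $u^*(x)<\log OR^h(x)$, then $P^*(Q_1Q_2\ge1)\le\alpha$, and Theorem 3.2 applies. $\square$

**Proof of Theorem 4.1.** Condition on the design and on the responses in the subsample. Let $\rho_1=e^{\eta_1(x)}$ and $\rho_2=e^{-\eta_2(x)}$, and define $Y_k$ as above with $\rho_ie^{-\delta_k}$ in place of $\rho_i$. In row 1,
$$\mathbb EY_k=w_kP(S_k=2)\{e^{\eta_1(X_k)}-e^{\eta_1(x)-\delta_k}\}\ge0,$$
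and similarly in row 2. Now $Q_1Q_2$ is the modified $OR^+$ divided by $OR(x)$, and we conclude as before. $\square$

### A.6 Large-sample results

Let $N_{ij}$ and $V_{ij}$ be the sum and the sum of squares of the weights used in cell $(i,j)$, including any factors $e^{-\delta_k}$.

**Lemma A.5.** *Along any sequence of datasets with all $V_{ij}\to\infty$, the upper limit equals*
$$\log\frac{N_{11}N_{22}}{N_{12}N_{21}}+\{z_{1-\alpha}+o(1)\}\,\widehat\sigma,\qquad\widehat\sigma^2=\sum_{i,j}\frac{V_{ij}}{N_{ij}^2}.$$

**Proof.** Under $P^*$ the four sums $G_{ij}$ are independent, with means $N_{ij}$ and variances $V_{ij}$. The weights are at most one, so Lyapunov's theorem applies. The pseudo-observations are negligible relative to $V_{ij}^{1/2}$. Finally, $V_{ij}/N_{ij}^2\le1/V_{ij}\to0$, so the delta method gives the result. $\square$

Proposition 3.4 follows, because $V_{ij}\to\infty$ and $nhV_{ij}/N_{ij}^2\to\nu_0/\{f(x)p_{ij}(x)\}$ in probability.

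**Proof of Theorem 4.2.** The pilot observations have zero weight, so the coverage follows from Theorem 4.1. The rest adapts the least favorable pair argument of Donoho (1994) and Armstrong and Kolesár (2018). Put $\kappa=\{3d^2/(8L^2\Sigma)\}^{1/3}$, so that $h_i=\kappa I_i^{-1/2}n^{-1/3}$ and $\omega=2L\kappa\Sigma$.

*Upper bound.* Take any sequence of distributions in $\mathcal P_n$. The law of large numbers gives $\widehat h_i/h_i\to1$ in probability, and
$$\sum_{R_k=i}w_k=\{1+o_P(1)\}nh_if_i(x),\qquad\sum_{R_k=i}w_k^2=\{\tfrac23+o_P(1)\}nh_if_i(x).$$
The random bandwidth causes no difficulty, since both sums are monotone in it. Inside the window $\delta_k=L\widehat h_i(1-w_k)$, so the weighted mean of $\delta_k$ in row $i$ is $\{1/3+o_P(1)\}Lh_i$.

Condition on the design and the pilot responses. Let $\bar N_{ij}$ be the conditional mean of $N_{ij}$, and let $\pi_k$ be the conditional probability of $S_k=2$. In row 1, $\pi_k\to1-q_1^0$ uniformly over the window. With sums over that row,
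$$\log\frac{\bar N_{11}}{\bar N_{12}}-\eta_1(x)\le\log\frac{\sum w_k\pi_ke^{\delta_k}}{\sum w_k\pi_ke^{-\delta_k}}=\{\tfrac23+o_P(1)\}Lh_1.$$
Row 2 is symmetric.

By Lindeberg's theorem and the delta method, the empirical log odds in the two rows fluctuate about these centers as independent, asymptotically normal variables, with variances $2/(3nh_iI_i)$. The variances sum to $n^{-2/3}\sigma^2$, where $\sigma^2=2\Sigma/(3\kappa)$. Also $n^{1/3}\widehat\sigma\to\sigma$ in probability. Lemma A.5 now gives
$$n^{1/3}\{u^*_\delta(x)-\log OR(x)\}\le\tfrac23L\kappa\Sigma+\sigma(z_{1-\alpha}+\xi_n)+o_P(1),$$
with $\xi_n$ asymptotically standard normal. Since $\sigma d=\tfrac43L\kappa\Sigma$, the $\beta$ quantile of the right side tends to $\omega$.

*Lower bound.* Fix $\lambda\in(0,1)$ and let $D_i(u)=L(\lambda h_i-|u-x|)_+$. Define $P_\pm$ by $\eta_1=\eta_1^0\pm D_1$ and $\eta_2=\eta_2^0\mp D_2$. Both lie in $\mathcal P_n$ for large $n$. Their log odds ratios $\theta_\pm$ at $x$ differ by $\lambda\omega n^{-1/3}$.

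Expand the Bernoulli log likelihood to second order. The remainder is $O_P(n\sum_i\int D_i^3)=o_P(1)$. So under $P_+$, the log likelihood ratio of $P_-$ to $P_+$ tends to $N(-\tau^2/2,\tau^2)$, where
$$\tau^2=n\sum_iI_i\int(2D_i)^2=\tfrac83L^2\lambda^3\kappa^3\Sigma=\lambda^3d^2.$$
The event $\{u_n<\theta_+\}$ has probability at most $\alpha+o(1)$ under $P_+$. By the Neyman–Pearson lemma, its probability under $P_-$ is at most $\Phi(\tau-z_{1-\alpha})+o(1)$, which is eventually below $\beta$. Hence $e_n(u_n)\ge\lambda\omega n^{-1/3}$ for large $n$. Let $\lambda\uparrow1$. $\square$

### A.7 Sharpness and counterexamples

**Proof of Proposition 3.3.** Let all weights equal one. Give cell $(1,1)$ probability $\lambda/n$, and share the rest equally among the other cells. Cell $(1,1)$ is empty with probability tending to $e^{-\lambda}$. On that event, $P^*\{OR^+\ge OR^h(x)\}$ tends in probability to $P(cE\ge\lambda)=e^{-\lambda/c}$.

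For $c<1$, choose $\lambda$ with $e^{-\lambda/c}<\alpha<e^{-\lambda}$. The error probability then eventually exceeds $\alpha$. For $c=1$, let $e^{-\lambda}$ increase to $\alpha$. $\square$

**Proof of Proposition 5.1.** Give cells $(1,1)$, $(2,1)$ and $(2,2)$ weight one and probabilities $1/n$, $1/4$ and $1/4$. Give cell $(1,2)$ the remaining probability and weight $\epsilon n^{-3/2}$.

As $n\to\infty$, the count $N_{11}$ tends in law to a Poisson variable $N$ with mean one. Also $G_{12}$ and $1-q_1$ are both asymptotic to $\epsilon/(2\sqrt n)$, and row 2 is asymptotically normal. It follows that
$$\frac{\sqrt{2n}}{|\partial_2\Delta(1,1/2)|}\{\Delta(q_1^*,q_2^*)-\Delta(q_1,q_2)\}\ \Longrightarrow\ \xi+\xi^*+\tau\left(1-\frac1{\Gamma_{N+1}}\right),$$
where $\tau$ is a positive constant times $\epsilon$. Here $\xi$ is a standard normal variable arising from the data, independent of $N$. Given $(\xi,N)$, the bootstrap variables $\xi^*$ and $\Gamma_{N+1}$ are independent, standard normal and gamma with shape $N+1$.

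The conditional central limit theorem gives the same convergence for the bootstrap tail probability. So the lower limit of the error probability is at least $\mathbb E\,\Phi(t_N)$, where $t_k$ solves
$$\mathbb E\,\Phi\{t_k+\tau(1-1/\Gamma_{k+1})\}=\alpha.$$

Clearly $t_k\ge z_\alpha-\tau$ for every $k$. Replacing $1/\Gamma_1$ by $\min(1/\Gamma_1,M)$ can only lower $t_0$. Differentiating the truncated equation at $\tau=0$ gives
$$\liminf_{\tau\downarrow0}\frac{t_0-z_\alpha}{\tau}\ge\mathbb E\min(1/\Gamma_1,M)-1.$$
The right side tends to infinity with $M$, because $\mathbb E(1/\Gamma_1)=\infty$. Consequently, for small $\tau$,
$$\mathbb E\,\Phi(t_N)-\alpha\ge e^{-1}\{\Phi(t_0)-\alpha\}-\tau>0.$$
Fixing such a $\tau$ and taking $n$ large completes the proof. $\square$
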